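\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\reals{{\mathbb R}}
\def\normal{{\sf N}}
\def\Loss{{\sf Loss}}
\def\Read{{\sf Read}}
\def\Sym{{\sf S}}
\def\sym{{\rm sym}}
\def\tr{{\rm tr}}
\def\sT{{\sf T}}
\def\id{{\rm I}}
\def\eps{\varepsilon}
\def\bA{{\bf A}}\def\bB{{\bf B}}\def\bC{{\bf C}}\def\bF{{\bf F}}
\def\bG{{\bf G}}\def\bH{{\bf H}}\def\bM{{\bf M}}\def\bQ{{\bf Q}}
\def\bR{{\bf R}}\def\bW{{\bf W}}\def\bX{{\bf X}}\def\bY{{\bf Y}}
\def\bZ{{\bf Z}}
\def\bS{{\boldsymbol\Sigma}}\def\bO{{\boldsymbol\Omega}}
\def\bo{{\boldsymbol\omega}}\def\bxi{{\boldsymbol\xi}}
\def\bc{{\bf c}}\def\bd{{\bf d}}\def\be{{\bf e}}\def\bg{{\bf g}}
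\def\bm{{\bf m}}\def\bu{{\bf u}}\def\bv{{\bf v}}\def\bw{{\bf w}}
\def\bx{{\bf x}}\def\by{{\bf y}}\def\bz{{\bf z}}
\def\bvz{{\bf v_0}}
\def\hbv{\widehat{\bf v}}
\def\oa{\overline{a}}\def\orho{\overline{\rho}}\def\oP{\overline{\Phi}}
\def\cA{{\cal A}}\def\cC{{\cal C}}\def\cE{{\cal E}}\def\cF{{\cal F}}
\def\cL{{\cal L}}\def\cM{{\cal M}}\def\cR{{\cal R}}

\title{A sharp threshold for iterative tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a unit vector in $\reals^n$ from a symmetric
tensor of order $k\ge 3$ that is rank one plus Gaussian noise. Iterative
methods touch such data through contractions that return a vector or a
matrix. We determine the exact signal-to-noise ratio at which methods of this
kind start to work. It is $b_k\, n^{(k-2)/4}$ for an explicit constant $b_k$,
with $b_3=108^{-1/8}$ and $b_4=12^{-1/2}$.

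Below this value, every algorithm that makes at most $n^{1/200}$ adaptive
contractions fails, even with unbounded computation and exact arithmetic. The
proof uses no hardness assumption, and it gives the best achievable
correlation with the signal.

Above this value, a new algorithm recovers the signal with a bounded number of
contractions, in time linear in the size of the tensor. It iterates on a
covariance matrix as well as on a vector. For $k=4$ its threshold is one half
of the threshold of tensor unfolding.
\end{abstract}

\section{Introduction}

Tensor Principal Component Analysis looks for a hidden direction in a noisy
array with $k\ge3$ indices. In the model of Montanari and Richard \cite{MR14},
one observes
\begin{align}\tag*{Spiked Tensor Model}\label{eq:model}
\bX=\beta\,\bvz^{\otimes k}+\bZ\,,
\end{align}
where $\bvz\in\reals^n$ is an unknown unit vector, and $\bZ$ is $\sqrt{k/n}$
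times the average, over all permutations of the indices, of a tensor with
i.i.d.\ $\normal(0,1)$ entries.

It is proved in \cite{MR14} that no estimator is accurate for
$\beta\le\sqrt{k/10}$, while maximum likelihood is accurate once $\beta$ is a
large constant. The practical algorithms of that paper need much more signal.
The best guarantee, for tensor unfolding, requires
$\beta\gtrsim n^{(\lceil k/2\rceil-1)/2}$, and the right order was conjectured
to be $n^{(k-2)/4}$. This order has since been achieved by several methods
\cite{HSS15,HSSS16,ADGM17}. We therefore fix $k$ and a constant $b>0$, and set
\begin{align}
\beta=b\,n^{(k-2)/4}\,.
\end{align}
The critical value of $b$ is known for particular spectral methods
\cite{BHH23,FD23,SMG26}. For polynomial time as a whole there is no critical
value: every $b>0$ can be handled in time $n^{C(b)}$, with an exponent that
grows as $b$ decreases \cite{Li25,KX25}. This leaves a question about the fast
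iterative methods that motivated the model: \emph{how much signal does the
best of them need?}

To make the question precise, we define a \emph{$T$-round algorithm}. In each
of $T$ rounds it chooses symmetric tensors $\bB$ and $\bF$, of orders $k-2$
and $k-1$. It receives their contractions with the data, namely the matrix
$\bX[\bB]$ and the vector $\bX[\bF]$. At the end it outputs a unit vector
$\hbv$. The queries and the output are arbitrary measurable functions of the
earlier answers and of independent randomness. The answers are exact, and
neither time nor memory is restricted.

The class contains power iteration, approximate message passing, gradient and
Newton methods, partial traces \cite{HSSS16}, and gradient methods for the
smoothed objective \cite{ADGM17,BCR20}. For $k\in\{3,4\}$, one round also
computes a left or right product with the unfolded tensor. For these orders
the class thus contains the iterative implementations of all the tractable
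estimators in \cite{MR14}.

To state the answer, let $g\sim\normal(0,1)$, and put
\begin{align}\label{eq:bk}
\psi(a,\rho)=\E\Big(a+\frac{g}{\sqrt{1-\rho}}\Big)^{k-1},\qquad
b_k^2=\sup_{a>0,\ 0<\rho<1}\
\min\Big\{\frac{a}{\psi(a,\rho)},\ \frac{\rho}{\psi'(a,\rho)}\Big\}\,,
\end{align}
where $\psi'=\partial\psi/\partial a$. Our results are as follows.
\begin{description}
\item[Lower bound.] If $b<b_k$ and $T\le n^{1/200}$, the output of every
$T$-round algorithm is asymptotically orthogonal to $\bvz$
(Theorem~\ref{th:lower}). For these algorithms, the information-theoretic bound
of \cite{MR14} is thus raised from $\sqrt{k/10}$ to $b_kn^{(k-2)/4}$.

\item[A matching algorithm.] If $b>b_k$, a method that we call
\emph{covariance iteration} recovers $\bvz$ with $O(1)$ rounds and $O(n^k)$
arithmetic operations (Theorem~\ref{th:upper}). In particular, unfolding is not
optimal for $k=4$, even among algorithms that use the same matrix-vector
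products.

\item[Accuracy below the threshold.] For $b<b_k$ we find the best achievable
limit of $\sqrt n\,\<\hbv,\bvz\>^2$. It is given by a fixed point of a
two-dimensional recursion (Theorem~\ref{th:below}).
\end{description}

The next table lists critical values of $b$. The values for unfolding are from
\cite{SMG26}, where the starred ones are conjectures.

\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & $k=3$ & $k=4$ & $k=5$ & $k=6$\\
\hline
Tensor unfolding & $0.841^*$ & $0.577$ & $0.380^*$ & $0.224$\\
Covariance iteration & $0.557$ & $0.289$ & $0.224$ & $0.099$\\
Lower bound for $T\le n^{1/200}$ rounds & $0.557$ & $0.289$ & $0.224$ & $0.099$\\
\hline
\end{tabular}
\end{center}

Some limit on $T$ is necessary, since $n^{k-2}$ rounds reveal the whole tensor.
We have not optimized the exponent $1/200$. The lower bound is a statement
about access to the data, and does not apply to the algorithms of
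\cite{Li25,KX25}. All proofs are in the Appendices.

\subsection{Notations}

We write $\Sym_j$ for the space of symmetric tensors of order $j$ over
$\reals^n$, so that $\Sym_1=\reals^n$, and $\sym$ for the orthogonal projection
onto it. The Euclidean (Frobenius) norm is $\|\cdot\|$ and the operator norm is
$\|\cdot\|_{op}$. For $\bA\in\Sym_l$ and $\bC\in\Sym_j$, the tensor
$\bA[\bC]\in\Sym_{l-j}$ is obtained by contracting all indices of $\bC$ with
indices of $\bA$. It is zero by convention if $j>l$. The product
\[
\bA\cdot\bC=\binom{l+j}{j}^{1/2}\sym(\bA\otimes\bC)
\]
is commutative and associative. For subspaces, $L\cdot L'$ is the span of all
products, $P_L$ is the orthogonal projection onto $L$, and $L\ominus L'$ is the
orthogonal complement of $L'\subseteq L$ in $L$. A GOE matrix is $\sqrt{2/n}$
times a standard Gaussian element of $\Sym_2$. As in \cite{MR14},
$\Loss(\hbv,\bvz)=2-2|\<\hbv,\bvz\>|$. The constants $c,C$, and those implicit
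in $O(\cdot)$, do not depend on $n$.

For $\bx\in\reals^n$ define
\begin{gather*}
\Phi_0(\bx)=\frac{b}{\sqrt k}\,\frac{\bx^{\otimes k}}{n^{k/4}},\qquad
\Phi_1(\bx)=b\,\frac{\bx^{\otimes (k-1)}}{n^{(k-1)/4}},\qquad
\Phi_2(\bx)=b\sqrt{k-1}\,\frac{\bx^{\otimes (k-2)}}{n^{(k-2)/4}},\\
f_1(\bx)=n^{-1/4}\bx,\qquad f_2(\bx)=(2n)^{-1/2}\bx\bx^{\sT},\qquad f=(f_1,f_2).
\end{gather*}
With $\bx=\sqrt n\,\bvz$, the \ref{eq:model} becomes
$\bY\equiv\sqrt{n/k}\,\bX=\Phi_0(\bx)+\bW$, where $\bW$ is standard Gaussian on
$\Sym_k$. For $\bF\in\Sym_{k-1}$, $\bB\in\Sym_{k-2}$, $\be\in\Sym_1$ and
$\bC\in\Sym_2$, the normalizations give
\begin{align}\label{eq:factor}
\begin{aligned}
\<\Phi_0(\bx),\bF\cdot\be\>&=\<\Phi_1(\bx),\bF\>\,\<f_1(\bx),\be\>\,,\\
\<\Phi_0(\bx),\bB\cdot\bC\>&=\<\Phi_2(\bx),\bB\>\,\<f_2(\bx),\bC\>\,,\\
\<\Phi_1(\bx),\bB\cdot\be\>&=\<\Phi_2(\bx),\bB\>\,\<f_1(\bx),\be\>\,.
\end{aligned}
\end{align}

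\section{Ideal estimation from contractions}

We first ask what can be done with $T$ rounds when computation is free. Call
$(\oa,\orho)\in(0,\infty)\times(0,1)$ a \emph{barrier} if
\begin{align}\label{eq:barrier}
b^2\psi(\oa,\orho)<\oa\qquad\text{and}\qquad b^2\psi'(\oa,\orho)<\orho\,.
\end{align}
By Eq.~(\ref{eq:bk}), a barrier exists if and only if $b<b_k$.

\begin{theorem}\label{th:lower}
Let $k\ge3$ and $b<b_k$, and let $(\oa,\orho)$ be a barrier. Let $\bvz$ be
uniform on the unit sphere. For every $\eta>0$, uniformly over $T$-round
algorithms with $T\le n^{1/200}$,
\[
\lim_{n\to\infty}\prob\big\{\sqrt n\,\<\hbv,\bvz\>^2>\oa+\eta\big\}=0\,.
\]
In particular $\E\,\Loss(\hbv,\bvz)\to2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Eq.~(\ref{eq:factor}), each answer
is a noisy linear measurement of $\bx$ and $\bx\bx^\sT$, except that a few
scalar coefficients depend on $\bx$. We fix these coefficients by a union
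bound. The posterior law of $\bx$ is then dominated by a Gaussian
$\normal(\bm,\bS)$, which is summarized by two numbers. One is
$a=\|\bm\|^2/\sqrt n$. The other is the accumulated signal-to-noise ratio
$\rho$ of the matrix measurements, and $\tr(\bS^2)/n\approx1/(1-\rho)$. Under
this Gaussian, the means of $\Phi_1(\bx)$ and $\Phi_2(\bx)$ have squared norms
close to $b^2\psi(a,\rho)$ and $b^2\psi'(a,\rho)$. These two quantities limit
what any query can extract, and they prevent $(a,\rho)$ from crossing a barrier.

Two points need care. First, all answers share one symmetric noise tensor, so
nearly dependent queries can be combined to cancel noise. Second, a matrix
query contains many vector queries, and counting them twice would lose the
sharp constant.

\begin{remark}\label{rem:vector}
If only the vectors $\bX[\bF]$ are available, the conclusion of
Theorem~\ref{th:lower} holds for every $b$ and $\oa>0$ with
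$b^2\psi(\oa,0)<\oa$. Such algorithms therefore fail for $b<2^{-1/2}$ when
$k=3$, and for $b<((k-1)!!)^{-1/2}$ when $k$ is even. Matrix answers are needed
to reach $b_k$ in these cases.
\end{remark}

\subsection{Historical background}

When the whole tensor is available, the threshold is of order one and is known
exactly \cite{JLM20}. Evidence for a computational barrier at the scale
$n^{(k-2)/4}$ comes from sum-of-squares relaxations \cite{HSS15}, low-degree
polynomials \cite{KWB22}, and memory bounds in a multi-sample version of the
model \cite{DH24}. There are also negative results for specific dynamics, such
as Langevin dynamics \cite{BGJ20} and power iteration \cite{WZ24}.

The closest results in spirit to Theorem~\ref{th:lower} are for matrices.
Simchowitz, El Alaoui and Recht \cite{SER18} bound the number of adaptive
matrix-vector products needed for PCA. Celentano, Montanari and Wu \cite{CMW20}
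show that Bayes message passing is optimal among first order methods with a
bounded number of steps. For cubic tensors, the recent preprint \cite{Opt26}
bounds the number of queries needed when both inputs of a contraction are
chosen adaptively. We know of no earlier result that gives the sharp constant
for general vector and matrix contractions.

\section{Covariance Iteration}\label{sec:algo}

The lower bound suggests an algorithm. It maintains a Gaussian approximation
$\normal(\bm_t,\bS_t)$ of the posterior, and queries the means of $\Phi_1$ and
$\Phi_2$ under it. We assume that $b$ is known.

\subsection{The algorithm}

The step sizes come from the following recursion, started at $a_0=\rho_0=0$ and
stopped as soon as $\rho_{t+1}\ge1$:
\begin{align}\label{eq:SE}
\begin{aligned}
\rho_{t+1}&=b^2\psi'(a_t,\rho_t)\,, &\qquad \gamma_t&=\rho_{t+1}-\rho_t\,,\\
\alpha_t&=b^2\psi(a_t,\rho_t)-a_t\,, &\qquad
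a_{t+1}&=a_t+\frac{\alpha_t}{1-\rho_{t+1}}\,.
\end{aligned}
\end{align}
The data are used through linear maps $\cA$ with values in $\Sym_k$. For such a
map, put
\[
\Read(\cA)=\cA^\sT\Big(\bY-\sum_{\cA'}\cA'\cA'^{\sT}\bY\Big)\,,
\]
where the sum is over the maps read earlier. For each map below, $\cA^\sT\bY$ is
computed from one contraction.

Start from $\bm_0=0$, $\bS_0=\id$ and $\bH_0=0$. Let $\oP_{j,t}$ be the mean of
$\Phi_j$ under $\normal(\bm_t,\bS_t)$, which Wick's formula expresses as a
polynomial in $(\bm_t,\bS_t)$. Let $\bd_t=n^{-1/4}(\bm_{t+1}-\bm_t)$. Objects
with index $-1$ are zero. Round $t=0,1,\dots$ is as follows.
\begin{enumerate}
\item \emph{Queries.} Form the tensors
\[
\bB_t=\oP_{2,t}-\oP_{2,t-1}\,,\qquad
\bF_t=\oP_{1,t}-\oP_{1,t-1}-\oP_{2,t-1}\cdot\bd_{t-1}\,,
\]
and the subspaces
\[
E_t=\{\bm_0,\dots,\bm_t\}^\perp,\qquad
\cC_t=\big\{\bC\in\Sym_2:\ \bC\bm_s=0,\ \<\bC,\bS_s\>=0\ \text{for all }s\le t\big\}.
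\]
\item \emph{Matrix step.} Let $\bxi=\Read(\cA)$ for the map
$\cA\bC=\bB_t\cdot\bC/\|\bB_t\|$ on $\cC_t$. Draw a standard Gaussian $\bxi'$ on
$\Sym_2\ominus\cC_t$, and set
$\bH_{t+1}=\bH_t+\sqrt{2\gamma_t/n}\,(\bxi+\bxi')$.
\item \emph{Exit.} If $\rho_{t+1}>1$, let $\bw$ be the leading eigenvector of
$\bH_{t+1}$. Output the normalization of $\bX[\bw^{\otimes(k-1)}]$ and stop.
\item \emph{Covariance update.} Let
$\bR_{t+1}=((1+\rho_{t+1})\id-\bH_{t+1})^{-1}$. Obtain $\bS_{t+1}$ by adding to
$\bS_t$ the component of $\bR_{t+1}$ orthogonal to $\bS_0,\dots,\bS_t$.
\item \emph{Vector step.} Let $\bxi=\Read(\cA)$ for the map
$\cA\be=\bF_t\cdot\be/\|\bF_t\|$ on $E_t$, and set
$\bm_{t+1}=\bm_t+\sqrt{\alpha_t}\,n^{-1/4}P_{E_t}\bS_{t+1}\bxi$.
\end{enumerate}
If $\gamma_t=0$ we skip step 2 and keep $\bH_{t+1}=\bH_t$. If $\alpha_t=0$ we
skip step 5 and keep $\bm_{t+1}=\bm_t$.

For at most countably many $b$, the recursion hits $\rho_{t+1}=1$ exactly
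(Lemma~\ref{lem:fixed}). In that case we choose another value $b'\in(b_k,b)$ for
which it does not, and run the algorithm on
$(b'/b)\bX+\sqrt{1-(b'/b)^2}\,\bZ'$, with $\bZ'$ an independent copy of $\bZ$.

\begin{theorem}\label{th:upper}
Let $k\ge3$ and $b>b_k$. Covariance iteration uses a number of rounds that
depends only on $k$ and $b$, and $O(n^k)$ arithmetic operations. There is
$C=C(k,b)$ such that, for every sequence of unit vectors $\bvz$,
\[
\lim_{n\to\infty}\prob\big\{\Loss(\hbv,\bvz)\le C/\beta^2\big\}=1\,.
\]
\end{theorem}

\subsection{Comparison with Tensor Unfolding}

For $k=2q$ even, all vector steps are skipped and
\begin{align}\label{eq:even}
b_k^2=\frac{(q-1)^{q-1}}{q^q\,(k-1)!!}\,.
\end{align}
The case $k=4$ shows where the gain comes from. The first round computes the
partial trace $\bX[\id]$. This is a spiked Wigner matrix with signal-to-noise
ratio $\rho_1=3b^2$. If $\rho_1<1$, its leading eigenvector is useless. Its
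resolvent is nevertheless better correlated with $\bvz\bvz^\sT$ than the
identity is, so it makes a better query. Repeating this gives
$\rho_{t+1}=3b^2/(1-\rho_t)$, which has no fixed point once $b^2>1/12$.

Square unfolding has threshold $b^2=q!/(k-1)!$ \cite{SMG26}. The ratio of
(\ref{eq:even}) to this value is $2^{q-1}(q-1)^{q-1}/q^{q+1}$. It equals $1/4$
for $k=4$, and is less than one for all even $k\le16$. For larger even $k$,
square unfolding has the smaller constant. Its products return tensors of order
$k/2>2$, so Theorem~\ref{th:lower} does not apply to it.

Theorem 5 of \cite{MR14} concerns noise with independent $\normal(0,1/n)$
entries, and gives recovery for $b>1$ and $k$ even. Symmetrizing such data and
applying Theorem~\ref{th:upper} gives recovery for $b>b_k/\sqrt k$ and all
$k\ge3$.

\subsection{Related work}

Partial traces were introduced for this problem in \cite{HSSS16}. Averaging the
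gradient or the Hessian over an \emph{isotropic} cloud around the iterate is
the idea of \cite{ADGM17,BCR20}; see \cite{DS26} for a version based on
Langevin dynamics. Covariance iteration differs in that it learns the shape of
the cloud. The Kikuchi hierarchy \cite{WEM19} lowers the threshold in another
way, by using larger matrices. Sharp constants for its levels below $3k/4$ are
in \cite{BCSvH24}; for $k=4$ this range contains only the level of unfolding.

Several ingredients have earlier sources. Propagating a Gaussian with full
covariance is standard in approximate inference \cite{OW05}. The resolvent in
step 4 is the covariance of the spherical spin glass at high temperature
\cite{KTJ76}, and its martingale property comes from free probability
\cite{Bia98}. Orthogonal increments are used in incremental message passing
\cite{Mon19}. The analysis by Gaussian conditioning goes back to \cite{Bol14}.

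\section{Asymptotics via State Evolution}

The recursion (\ref{eq:SE}) describes covariance iteration exactly as
$n\to\infty$.

\begin{proposition}\label{prop:SE}
Fix $b>0$ and $t\ge0$ with $\rho_0,\dots,\rho_t<1$, and let $\bx=\sqrt n\,\bvz$.
There are independent GOE matrices $\bG_0,\dots,\bG_t$ such that, in
probability,
\begin{gather}
\frac{\|\bm_t\|^2}{\sqrt n}\to a_t\,,\qquad
\frac{\<\bm_t,\bx\>}{\sqrt n}\to a_t\,,\qquad
\frac{\tr(\bS_t^2)}{n}\to\frac1{1-\rho_t}\,,\qquad
\<\bvz,\bS_t\bvz\>\to\frac1{1-\rho_t}\,,\label{eq:SE1}\\
\Big\|\bH_{t+1}-\rho_{t+1}\bvz\bvz^\sT-\sum_{s\le t}\sqrt{\gamma_s}\,\bG_s\Big\|_{op}\to0\,.
\label{eq:SE2}
\end{gather}
\end{proposition}

\begin{lemma}\label{lem:fixed}
\begin{enumerate}
\item[(a)] Until the recursion stops, the following hold. For $k$ even,
$\alpha_t=0$ and $\gamma_t>0$. For $k$ odd, $\alpha_t>0$, $\gamma_0=0$, and
$\gamma_t>0$ for $t\ge1$.
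\item[(b)] If $b<b_k$, the recursion never stops and $a_t\uparrow a_\infty<\infty$.
For every $\eta>0$ there is a barrier with $\oa\le a_\infty+\eta$.
\item[(c)] If $b>b_k$, the recursion stops. Except for countably many $b$, it
stops with $\rho_{t+1}>1$.
\end{enumerate}
\end{lemma}

Theorem~\ref{th:lower}, Proposition~\ref{prop:SE} and Lemma~\ref{lem:fixed}(b)
immediately give the optimal accuracy below the threshold.

\begin{theorem}\label{th:below}
Let $b<b_k$ and let $\bvz$ be uniform on the sphere. Every algorithm with at
most $n^{1/200}$ rounds satisfies $\sqrt n\,\<\hbv,\bvz\>^2\le a_\infty+o(1)$ in
probability. For $k$ even, $a_\infty=0$. For $k$ odd and $t\ge1$, the estimate
$\hbv=\bm_t/\|\bm_t\|$ satisfies $\sqrt n\,\<\hbv,\bvz\>^2\to a_t$ in
probability, and $a_t\uparrow a_\infty$.
\end{theorem}

\appendix

\section{Preliminary lemmas}

We use Gaussian conditioning in the following form. Let
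$\{0\}=V_0\subseteq V_1\subseteq\cdots$ be subspaces of $\Sym_k$. Suppose that
$V_{t+1}$ is determined by $P_{V_1}\bW,\dots,P_{V_t}\bW$ and by randomness
independent of $\bW$. Then, given these variables, $(\id-P_{V_t})\bW$ is standard
Gaussian on $V_t^\perp$. This follows by induction on $t$, since orthogonal
components of a standard Gaussian are independent.

\begin{lemma}\label{lem:prod}
Let $\bA,\bA'$ be symmetric tensors of the same order $l\le k-1$. Let
$\bB,\bB'\in\Sym_{k-2}$, $\bF\in\Sym_{k-1}$, $\be,\be'\in\Sym_1$ and
$\bC,\bC'\in\Sym_2$. Write
$|\bB|_{\bC}^2=\|\bB[\bC]\|^2+\sum_i\|\bB[\bc_i]\|^2$, where the $\bc_i$ are the
columns of $\bC$. Then $|\bB|_\bC\le\sqrt2\,\|\bB\|\|\bC\|$, and
\begin{align}
\<\bA\cdot\be,\bA'\cdot\be'\>&=\<\bA,\bA'\>\<\be,\be'\>
+O\big(\|\bA[\be']\|\,\|\bA'[\be]\|\big)\,,\label{eq:p11}\\
\<\bB\cdot\bC,\bF\cdot\be\>&=\sqrt2\,\<\bB\cdot(\bC\be),\bF\>
+O\big(\|\bB[\be]\|\,\|\bF[\bC]\|\big)\,,\label{eq:p21}\\
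\<\bB\cdot\bC,\bB'\cdot\bC'\>&=\<\bB,\bB'\>\<\bC,\bC'\>
+O\big(|\bB|_{\bC'}\,|\bB'|_{\bC}\big)\,.\label{eq:p22}
\end{align}
\end{lemma}
\begin{proof}
Expand one symmetrization as an average over placements of indices. Group the
terms by the number of indices of the last factor ($\be'$, $\be$ or $\bC'$) that
meet the first factor ($\bA$ or $\bB$). When this number is zero we get the
displayed main term. Every other term is the scalar product of two partial
contractions, and the Cauchy--Schwarz inequality bounds it as stated.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\bu\sim\normal(\bm,\bS)$ with $\|\bm\|^2=O(\sqrt n)$ and
$\|\bS\|_{op}=O(1)$. For $l\le k$ put $\bM_l=n^{-l/4}\,\E\,\bu^{\otimes l}$.
Define $\bM'_l$ in the same way from another such pair $(\bm',\bS')$.
\begin{enumerate}
\item[(a)] With $a=\<\bm,\bm'\>/\sqrt n$ and $s=\tr(\bS\bS')/n$, we have
$\<\bM_l,\bM_l'\>=\E(a+\sqrt s\,g)^l+O(n^{-1/2})$.
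\item[(b)] For a unit $\bA\in\Sym_l$, the variable
$n^{-l/4}\<\bA,\bu^{\otimes l}\>$ has standard deviation $O(n^{-1/4})$. It is
within $O(n^{-1/10})$ of its mean with probability at least
$1-\exp(-n^{3/10})$.
\item[(c)] If $\be\perp\bm$, then $\|\bM_l[\be]\|=O(n^{-1/2}\|\be\|)$. If
$\bC\bm=0$ and $\<\bC,\bS\>=0$, then $\|\bM_l[\bC]\|=O(n^{-1}\|\bC\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The left side is the $l$-th moment of $\<\bu,\bu'\>/\sqrt n$, for independent
$\bu,\bu'$. This variable has the form $a+\<\bw,\bg\>+\<\bg,\bQ\bg\>$ with
$\bg\sim\normal(0,\id_{2n})$, where $\|\bw\|^2=O(n^{-1/2})$, $\tr\,\bQ=0$,
$2\|\bQ\|^2=s$ and $\|\bQ\|_{op}=O(n^{-1/2})$. For $i\ge2$, its $i$-th cumulant
is a fixed combination of $\tr(\bQ^i)$ and $\<\bw,\bQ^{i-2}\bw\>$. So the mean is
$a$, the variance is $s+O(n^{-1/2})$, and the higher cumulants are
$O(n^{-1/2})$.

(b) The component in the $i$-th Wiener chaos has $L^2$ norm at most
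$Cn^{-i/4}\|\bA[\bM_{l-i}]\|$, which is $O(n^{-i/4})$ by (a). By Gaussian
hypercontractivity its $L^p$ norm is $O(p^{i/2}n^{-i/4})$. Take $p=n^{3/10}$, sum
over $i\ge1$, and apply Markov's inequality.

(c) Gaussian integration by parts gives
\[
\bM_l[\be]=\frac{l-1}{\sqrt n}\,\sym(\bS\be\otimes\bM_{l-2})\,,\qquad
\bM_l[\bC]=\frac{(l-2)(l-3)}{n}\,\sym(\bS\bC\bS\otimes\bM_{l-4})\,,
\]
where moments of negative order are zero. Now use (a).
\end{proof}

\begin{lemma}\label{lem:rmt}
Let $\bG,\bG'$ be independent GOE matrices and let $\bv$ be a unit vector. For
$0\le\rho<1$ put $\bR(\rho)=((1+\rho)\id-\sqrt\rho\,\bG)^{-1}$.
\begin{enumerate}
\item[(a)] Fix $\orho<1$. With probability at least $1-Ce^{-cn}$, for all
$\rho\le\orho$,
\begin{gather*}
c\,\id\preceq\bR(\rho)^{-1}-\rho\,\bv\bv^\sT\preceq C\,\id\,,\\
\tr\,\bR(\rho)=n+O(\sqrt n)\,,\qquad \tr\,\bR(\rho)^2=\frac{n}{1-\rho}+O(\sqrt n)\,.
\end{gather*}
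\item[(b)] Fix $\rho\le\rho'<1$, and let
$\bR'=((1+\rho')\id-\sqrt\rho\,\bG-\sqrt{\rho'-\rho}\,\bG')^{-1}$. In probability,
\[
\frac1n\tr(\bR(\rho)\bR')\to\frac1{1-\rho}\,,\qquad
\<\bv,(\bR(\rho)^{-1}-\rho\,\bv\bv^\sT)^{-1}\bv\>\to\frac1{1-\rho}\,.
\]
\item[(c)] Fix $\rho>1$. The top eigenvalue of $\rho\,\bv\bv^\sT+\sqrt\rho\,\bG$
tends to $1+\rho$, and all the others have modulus at most $2\sqrt\rho+o(1)$. The
squared overlap of the top eigenvector with $\bv$ tends to $1-1/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (c) is the phase transition for spiked Wigner matrices \cite{BGN11}. The
same result gives $\|\bv\bv^\sT+\bG\|_{op}\to2$, and also $\|\bG\|_{op}\to2$.
Eigenvalue rigidity \cite{EYY12} implies that the Wasserstein-1 distance between
the spectral measure of $\bG$ and the semicircle law is $o(n^{-1/2})$ in
probability. The two norms are $1$-Lipschitz in $\bG$, and this distance is
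$n^{-1/2}$-Lipschitz. By Gaussian concentration, for any fixed $\eta>0$, the
norms are at most $2+\eta$ and the distance is at most $n^{-1/2}$, with
probability $1-Ce^{-cn}$. Since $1+\rho-2\sqrt\rho\ge(1-\sqrt{\orho})^2$, the
first claim of (a) follows. The trace formulas follow from
$(1+\rho-\sqrt\rho\,\lambda)^{-1}=\sum_{j\ge0}\rho^{j/2}U_j(\lambda)$, where the
Chebyshev polynomials $U_j$ are orthonormal for the semicircle law.

For (b), the pair $(\sqrt\rho\,\bG,\sqrt{\rho'-\rho}\,\bG')$ converges in joint
moments to free semicircular variables $(s,s')$ \cite{Voi91}. Let $h$ be the
Cauchy transform of $s+s'$. By subordination \cite{Bia98}, the conditional
expectation of $(z-s-s')^{-1}$ given $s$ is $(z-(\rho'-\rho)h(z)-s)^{-1}$. At
$z=1+\rho'$ we have $h(z)=1$, so it equals $(1+\rho-s)^{-1}$. With (a), this gives
the first limit. Finally, $\<\bv,\bR(\rho)\bv\>\to1$ by (a) and rotation
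invariance, and the Sherman--Morrison formula gives the second limit.
\end{proof}

The function $\psi$ is a polynomial in $a$ and $1/(1-\rho)$ with nonnegative
coefficients. Hence, for $a\ge0$, both $\psi$ and $\psi'$ are nondecreasing in
each argument, and $\psi$ is strictly convex in $a$.

\begin{lemma}\label{lem:barrier}
For each barrier $(\oa,\orho)$ there is $\eta>0$ with the following property. Let
$0\le a\le\oa$ and $0\le\rho\le\orho$. If $\rho_+\le b^2\psi'(a,\rho)+\eta$ and
$a+\alpha\le b^2\psi(a,\rho)+\eta$, then $\rho_+\le\orho$ and
$a+\alpha/(1-\rho_+)\le\oa$.
\end{lemma}
\begin{proof}
The first claim follows from monotonicity and Eq.~(\ref{eq:barrier}). By
convexity and monotonicity,
\[
(1-\rho_+)(\oa-a)-\alpha=\oa-(a+\alpha)-\rho_+(\oa-a)
\ge\oa-b^2\psi(\oa,\orho)-\eta(1+\oa)\,,
\]
which is positive for small $\eta$.
\end{proof}

\section{Information theoretic bound: Proof of Theorem \ref{th:lower}}
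\label{app:lower}

Adding rounds if necessary, take $T=\lfloor n^{1/200}\rfloor$, and put
$\eps=T^{-2}$. Number the rounds $0,\dots,T-1$. In this appendix, constants depend
only on $k,b,\oa,\orho$. For $j=1,2$, let $L_{j,t}\subseteq\Sym_{k-j}$ be the span
of the queries of order $k-j$ made before round $t$. Put
\[
K_t=L_{1,t}+L_{2,t}\cdot\Sym_1\,,\qquad
V_t=K_t\cdot\Sym_1=L_{1,t}\cdot\Sym_1+L_{2,t}\cdot\Sym_2\,,\qquad
U_t=V_{t+1}\ominus V_t\,.
\]
The answers before round $t$ carry the same information as $P_{V_t}\bY$. So we may
assume that in round $t$ the algorithm receives $\by_t=P_{U_t}\bY$. Given $\bx$
and the past, $\by_t$ is $P_{U_t}\Phi_0(\bx)$ plus a standard Gaussian on $U_t$.

\subsection{The structure of one answer}

The next lemma is deterministic. It writes the mean of $\by_t$ as an affine
function of $f(\bx)$, with coefficients determined by a short \emph{hint}
$\theta(\bx)$.

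\begin{lemma}\label{lem:structure}
Fix the queries of rounds $0,\dots,t$ and a vector $\bm$. There are subspaces
$J^-\subseteq J^+\subseteq K_{t+1}$ and $N\subseteq\Sym_k$ with
\[
\dim J^+=O(T^8)\,,\qquad \dim N=O(T^{57})\,,\qquad (J^+\ominus J^-)\perp K_t\,,
\]
for which the following holds. To each
$\theta=(\sigma,\tau,\nu)\in L_{2,t+1}\times J^+\times N$ we can associate,
linearly in $\theta$, a point $c(\theta)\in U_t$ with $\|c(\theta)\|\le2\|\nu\|$
and a linear map $\cL(\theta):\Sym_1\oplus\Sym_2\to U_t$, so that:
\begin{enumerate}
\item[(i)] For all $\bx$, with
$\theta(\bx)=(P_{L_{2,t+1}}\Phi_2(\bx),P_{J^+}\Phi_1(\bx),P_N\Phi_0(\bx))$,
\[
P_{U_t}\Phi_0(\bx)=c(\theta(\bx))+\cL(\theta(\bx))f(\bx)\,.
\]
\item[(ii)] For all $\theta$ and $\bx$, $\cL(\theta)f(\bx)=\cL(\theta)f(\bx-\bm)$.
\item[(iii)] We have
$\|\cL(\theta)(\be,\bC)\|^2\le\alpha(\theta)\|\be\|^2+\gamma(\theta)\|\bC\|^2$, where
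\[
\alpha(\theta)=\|P_{J^+\ominus J^-}\tau\|^2+C\eps\|\tau\|^2,\qquad
\gamma(\theta)=\|P_{L_{2,t+1}\ominus L_{2,t}}\sigma\|^2+C\eps\|\sigma\|^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit tensor $\bA$, the maps $\be\mapsto\bA[\be]$ and $\bC\mapsto\bA[\bC]$
have Frobenius norm at most one. Each of them therefore has operator norm at most
$\delta$ on a subspace of codimension at most $\delta^{-2}$. We use this fact
repeatedly.

\emph{Construction.} Let $(\bB_i)$ be an orthonormal basis of $L_{2,t+1}$ that
extends one of $L_{2,t}$. Call the elements of the latter \emph{old}. There is at
most one \emph{new} element. Choose $E\subseteq\bm^\perp$, of codimension
$O(T^7)$ in $\reals^n$, on which $\|\bB_i[\be]\|\le T^{-3}\|\be\|$ for all $i$. Put
\[
J^-=K_t\ominus(L_{2,t}\cdot E)\,,\qquad\text{so that}\quad \dim J^-=O(T^8)\,.
\]
For old $i$ let $E^i=E$. For the new $i$, let $E^i$ consist of those $\be\in E$
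with $\bB_i\cdot\be\perp J^-$. It has codimension $O(T^8)$. Put
\[
J^+=K_{t+1}\ominus\sum_i\bB_i\cdot E^i\,.
\]
Then $J^-\subseteq J^+$ and $\dim J^+=O(T^8)$. Also $J^+\ominus J^-$ is orthogonal
to $J^-+L_{2,t}\cdot E=K_t$.

Let $(\bF_l)$ be an orthonormal basis of $J^+$ that extends one of $J^-$, and
again call the elements of the latter old. Choose $E'$, contained in $E$ and in
every $E^i$ and of codimension $O(T^{28})$, on which all $\|\bF_l[\be]\|$ and
$\|\bB_i[\be]\|$ are at most $T^{-10}\|\be\|$. Finally choose $\cC^i$, of
codimension $O(T^7)$ in $E^i\cdot E^i$, on which
$\|\bB_{i'}[\bC]\|\le T^{-3}\|\bC\|$ for all $i'$. Define
\[
\cA:\ \bigoplus_i\cC^i\oplus\bigoplus_lE'\to\Sym_k\,,\qquad
\cA\big((\bC_i),(\be_l)\big)=\sum_i\bB_i\cdot\bC_i+\sum_l\bF_l\cdot\be_l\,.
\]

\emph{The map $\cA$ is nearly an isometry.} Apply Lemma~\ref{lem:prod} to the
blocks of $\cA^\sT\cA-\id$. The blocks $(i,i')$ have norm $O(T^{-3})$, and the
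blocks $(l,l')$ have norm $O(T^{-10})$. For a block $(i,l)$, the main term in
Eq.~(\ref{eq:p21}) vanishes, because $\bC\be\in E^i$ and
$\bF_l\perp\bB_i\cdot E^i$. So this block also has norm $O(T^{-10})$. There are at
most $T$ indices $i$ and $O(T^8)$ indices $l$. Hence
$\|\cA^\sT\cA-\id\|_{op}=O(\eps)$.

\emph{Its range is nearly all of $V_{t+1}$.} Let $\cR^+\subseteq V_{t+1}$ be the
range of $\cA$. Let $\cR^-\subseteq V_t$ be the range of its restriction $\cA_-$
to the old blocks. With $S=(E')^\perp$ we have
\begin{gather*}
V_{t+1}=K_{t+1}\cdot E'+L_{1,t+1}\cdot S+L_{2,t+1}\cdot S\cdot S\,,\\
K_{t+1}\cdot E'\subseteq J^+\cdot E'+\sum_i\bB_i\cdot E^i\cdot E^i\,.
\end{gather*}
It follows that $N^+=V_{t+1}\ominus\cR^+$ has dimension
$O(T\cdot T^{56})$. The same argument applies to $N^-=V_t\ominus\cR^-$. Put
$N=N^++N^-$.

\emph{Conclusion.} We have $P_{U_t}=(P_{\cR^+}-P_{\cR^-})+(P_{N^+}-P_{N^-})$ and
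$P_{\cR^+}-P_{\cR^-}=\cA\Gamma\cA^\sT$, where
\[
\Gamma=(\cA^\sT\cA)^{-1}-\big((\cA_-^\sT\cA_-)^{-1}\oplus0\big)\,.
\]
In operator norm, $\Gamma$ is within $O(\eps)$ of the projection onto the new
blocks. Define $c(\theta)=P_{U_t}(P_{N^+}-P_{N^-})\nu$ and
\[
\cL(\theta)(\be,\bC)=P_{U_t}\,\cA\,\Gamma\,
\Big(\big(\<\sigma,\bB_i\>P_{\cC^i}\bC\big)_i,\
\big(\<\tau,\bF_l\>P_{E'}\be\big)_l\Big)\,.
\]
Claim (i) follows by computing $\cA^\sT\Phi_0(\bx)$ with Eq.~(\ref{eq:factor}).
Claim (ii) holds because $E\perp\bm$. Claim (iii) follows from the estimates on
$\cA^\sT\cA$ and $\Gamma$.
\end{proof}

\subsection{Fixing the hints}

We make the choices in Lemma~\ref{lem:structure} measurably. We describe a hint by
its coordinates in orthonormal bases of the five spaces $L_{2,t}$,
$L_{2,t+1}\ominus L_{2,t}$, $J^-$, $J^+\ominus J^-$ and $N$. Each list is padded
with zeros to a fixed length $D=O(T^{57})$. Then $\alpha$ and $\gamma$ are fixed
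quadratic forms on $\reals^{5D}$, while $c$ and $\cL$ ignore the padding.

For a deterministic sequence $\vartheta=(\theta_0,\dots,\theta_{T-1})$ in
$\reals^{5D}$, we define an experiment $\Q_\vartheta$. Within this appendix we use
the notation
\[
\alpha_t=\alpha(\theta_t)\,,\quad \gamma_t=\gamma(\theta_t)\,,\quad
\rho_{t+1}=\rho_t+\gamma_t\,,\quad a_{t+1}=a_t+\frac{\alpha_t}{1-\rho_{t+1}}\,,
\]
with $a_0=\rho_0=0$, and $a_{t+1}=\infty$ if $\rho_{t+1}\ge1$. These numbers are
deterministic. Let $\Lambda_t=\alpha_t\id\oplus\gamma_t\id$ on
$\Sym_1\oplus\Sym_2$.

Draw $\bx\sim\normal(0,\id_n)$, and set $\bm_0=0$ and $\bS_0=\id$. In round $t$ the
algorithm chooses its queries from $\by_0,\dots,\by_{t-1}$ as usual. Apply
Lemma~\ref{lem:structure} with $\bm=\bm_t$. Write $\cL_t=\cL(\theta_t)$,
$\cL_t'=(\Lambda_t-\cL_t^\sT\cL_t)^{1/2}$ and $\bz_t=\bx-\bm_t$. The square root
exists by (iii). With fresh standard Gaussian noise, draw
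\[
\by_t=c(\theta_t)+\cL_tf(\bz_t)+\text{noise}\,,\qquad
\by_t'=\cL'_tf(\bz_t)+\text{noise}\,.
\]
The observation $\by'_t$ is not shown to the algorithm. Its role is to make the
total measurement isotropic. Let
$(\bxi_1,\bxi_2)=\cL_t^\sT(\by_t-c(\theta_t))+\cL_t'\by'_t$, and put
$\bo_t=n^{-1/4}\bxi_1$ and $\bO_t=\sqrt{2/n}\,\bxi_2$. Update
\begin{align}\label{eq:filter}
\bS_{t+1}^{-1}=\bS_t^{-1}+\Big(\gamma_t+\frac{\alpha_t}{\sqrt n}\Big)\id-\bO_t\,,
\qquad \bm_{t+1}=\bm_t+\bS_{t+1}\bo_t\,.
\end{align}
If the first matrix is not positive definite, leave $(\bm_t,\bS_t)$ unchanged.

Let $\cM_\vartheta$ be the event that $|\,\|\bx\|-\sqrt n\,|\le n^{-2k}$ and that,
in every round, $\theta_t$ is the rounding of the true hint $\theta(\bx)$ to the
grid $n^{-2k}{\mathbb Z}^{5D}$. On this event all coordinates of the hints are at
most $n^k$ in absolute value. So only
\begin{align}\label{eq:count}
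\exp\big(O(TD\log n)\big)=\exp\big(O(n^{0.29}\log n)\big)
\end{align}
sequences $\vartheta$ are relevant.

\begin{lemma}\label{lem:union}
Identify $\bvz$ with $\bx/\|\bx\|$. For every event $\cE$ that depends on
$(\bvz,\hbv)$,
\[
\prob(\cE)\le o(1)+Cn^{2k}\sum_\vartheta\Q_\vartheta(\cE\cap\cM_\vartheta)\,.
\]
\end{lemma}
\begin{proof}
Define an experiment $\prob'$ like $\Q_\vartheta$, with two changes. The Gaussian
$\bx$ is conditioned on $|\,\|\bx\|-\sqrt n\,|\le n^{-2k}$, an event of probability
at least $cn^{-2k}$. In each round, $\theta_t$ is taken to be the rounding of
$\theta(\bx)$. On the event that these roundings form the sequence $\vartheta$,
the observations have the same density given $\bx$ as in $\Q_\vartheta$. Hence
$\prob'(\cE)\le Cn^{2k}\sum_\vartheta\Q_\vartheta(\cE\cap\cM_\vartheta)$.

Now change $\prob'$ by replacing the mean of each $\by_t$ with
$P_{U_t}\Phi_0(\sqrt n\,\bvz)$. Then $(\bvz,\hbv)$ has its true law. By
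Lemma~\ref{lem:structure}, each mean moves by $O(n^{-k})$. The Kullback--Leibler
divergence between the two experiments is $O(Tn^{-2k})$, so their total variation
distance is $o(1)$.
\end{proof}

\subsection{The posterior}

Fix $\vartheta$ and work under $\Q_\vartheta$. Let $\cF_t$ be generated by the
randomness of the algorithm and by $\by_s,\by'_s$ for $s<t$. The subspaces used in
round $t$ are $\cF_t$-measurable. Given $\bx$ and $\cF_t$, the pair
$(\bxi_1,\bxi_2)$ has law $\normal(\Lambda_tf(\bz_t),\Lambda_t)$. Thus
\begin{align}\label{eq:channels}
\bo_t=\frac{\alpha_t}{\sqrt n}\,\bz_t+\frac{\sqrt{\alpha_t}}{n^{1/4}}\,\bg_t\,,\qquad
\bO_t=\frac{\gamma_t}{n}\,\bz_t\bz_t^\sT+\sqrt{\gamma_t}\,\bG_t\,,
\end{align}
where $\bg_t\sim\normal(0,\id_n)$ and the GOE matrix $\bG_t$ are independent of
each other and of $(\bx,\cF_t)$.

Let $t_*$ be the largest $t\le T$ with $a_t\le\oa$ and $\rho_t\le\orho$. Write
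$\bd_t=n^{-1/4}(\bm_{t+1}-\bm_t)$, and let $\oP_{j,t}$ be the mean of $\Phi_j$
under $\normal(\bm_t,\bS_t)$.

\begin{lemma}\label{lem:post}
Each of the following fails with probability at most $C\exp(-cn^{3/10})$,
uniformly in $\vartheta$ and $t$.
\begin{enumerate}
\item[(a)] For $t\le t_*$,
\[
\frac{\|\bm_t\|^2}{\sqrt n}=a_t+o(1),\quad
\|\oP_{1,t}\|^2=b^2\psi(a_t,\rho_t)+o(1),\quad
\|\oP_{2,t}\|^2=b^2\psi'(a_t,\rho_t)+o(1).
\]
\item[(b)] For $t<t_*$ and a given $\cF_t$-measurable matrix $\bQ$,
\[
\|\bd_t\|^2=a_{t+1}-a_t+O(\eps)\,,\qquad \|\bQ\bd_t\|\le\eps\|\bQ\|\,.
\]
\item[(c)] For $t\le t_*$, $j\in\{1,2\}$, a given $\cF_t$-measurable subspace
$J\subseteq\Sym_{k-j}$ of dimension $O(T^8)$, and a given $\cF_t$-measurable
vector $\bw$,
\[
\|P_J(\Phi_j(\bx)-\oP_{j,t})\|\le\eps\,,\qquad
|\<\bw,f_1(\bx-\bm_t)\>|\le\eps\|\bw\|\,.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
All statements in this proof hold outside an event of the stated probability, and
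we take a union bound over the $T$ rounds. We have $\|\bx\|^2=(1+o(1))n$.

We prove (a) and (b) by induction. Let $t<t_*$, and suppose that
$\|\bm_s\|^2\le(\oa+1)\sqrt n$ for all $s\le t$. Since
$\sum_{s\le t}\alpha_s\le\oa$, Eqs.~(\ref{eq:filter}) and (\ref{eq:channels}) give
\[
\bS_{t+1}^{-1}=\big(1+\rho_{t+1}+O(n^{-1/2})\big)\id-\sqrt{\rho_{t+1}}\,\bG
-\frac1n\sum_{s\le t}\gamma_s\bz_s\bz_s^\sT\,,
\]
with $\bG$ a GOE matrix independent of $\bx$. The last term has rank at most $T$,
and equals $\rho_{t+1}\bvz\bvz^\sT+o(1)$ in operator norm. By
Lemma~\ref{lem:rmt}(a),
\begin{align}\label{eq:Sigma}
c\,\id\preceq\bS_{t+1}\preceq C\,\id\,,\qquad
\tr\,\bS_{t+1}=n+O(\sqrt n)\,,\qquad
\tr\,\bS_{t+1}^2=\frac n{1-\rho_{t+1}}+O(\sqrt n)\,.
\end{align}
Here the low rank term changes the traces by $O(T)$, and the $O(n^{-1/2})$ shift
changes them by $O(\sqrt n)$. Next,
\[
\bd_t=\sqrt{\alpha_t/n}\;\bS_{t+1}\bg_t+\alpha_tn^{-3/4}\,\bS_{t+1}\bz_t\,.
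\]
The second term has norm $O(n^{-1/4})$. The vector $\bg_t$ is independent of
$(\cF_t,\bS_{t+1})$, so Gaussian concentration and Eq.~(\ref{eq:Sigma}) give (b).
Applying (b) with $\bQ=n^{-1/4}\bm_t^\sT$ and summing over rounds gives
$\|\bm_{t+1}\|^2/\sqrt n=a_{t+1}+O(T\eps)$. Since $T\eps\to0$, this closes the
induction. The rest of (a) follows from Lemma~\ref{lem:mom}(a).

For (c), the log-likelihood of $\bx$ in round $s$ is, up to a constant,
\[
\<\bo_s,\bz_s\>+\frac12\<\bz_s,\bO_s\bz_s\>
-\frac{\alpha_s}{2\sqrt n}\|\bz_s\|^2-\frac{\gamma_s}{4n}\|\bz_s\|^4\,.
\]
Write $\|\bz_s\|^4=(\|\bz_s\|^2-n)^2+2n\|\bz_s\|^2-n^2$ and compare with
Eq.~(\ref{eq:filter}). With respect to $\normal(\bm_t,\bS_t)$, the law of $\bx$
given $\cF_t$ has density proportional to
\[
\exp\Big\{-\sum_{s<t}\frac{\gamma_s}{4n}\big(\|\bx-\bm_s\|^2-n\big)^2\Big\}\le1\,.
\]
The bounds on $\bm_s$ and $\bS_s$ for $s\le t$ define an $\cF_t$-measurable event.
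On it, $(\|\bx-\bm_s\|^2-n)^2$ has mean $O(n)$ under $\normal(\bm_t,\bS_t)$. Since
$\sum_{s<t}\gamma_s<1$, Jensen's inequality shows that the normalizing constant is
bounded below. So the posterior is at most a constant times
$\normal(\bm_t,\bS_t)$. Apply Lemma~\ref{lem:mom}(b) to an orthonormal basis of
$J$, and to $\bw$. The resulting error is $O(T^4n^{-1/10})\le\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Fix $\vartheta$. We work on $\cM_\vartheta$, and assume that the $O(T)$ instances
of Lemma~\ref{lem:post} used below all hold. We show that then $t_*=T$.

Let $t\le t_*$ with $t<T$, and write $\theta_t=(\sigma_t,\tau_t,\nu_t)$. The hints
are correct up to rounding, so Lemma~\ref{lem:post}(c) gives
\begin{align}\label{eq:hints}
\sigma_t=P_{L_{2,t+1}}\oP_{2,t}+O(\eps)\,,\qquad
\tau_t=P_{J^+}\oP_{1,t}+O(\eps)\,.
\end{align}
In particular $\|\sigma_t\|$ and $\|\tau_t\|$ are bounded, by
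Lemma~\ref{lem:post}(a).

\emph{Matrix information.} By the definition of $\gamma$,
\[
\gamma_t=\|P_{L_{2,t+1}}\Phi_2(\bx)\|^2-\|P_{L_{2,t}}\Phi_2(\bx)\|^2+O(\eps)\,.
\]
Summing over rounds and using Eq.~(\ref{eq:hints}),
\begin{align}\label{eq:rho}
\rho_{t+1}=\|\sigma_t\|^2+O(T\eps)\le b^2\psi'(a_t,\rho_t)+o(1)\,.
\end{align}

\emph{Vector information.} Put $u_t=\|P_{K_t}\oP_{1,t}\|^2$ and
$\bF=P_{K_{t+1}}\oP_{1,t}$. Since $J^+\ominus J^-\subseteq K_{t+1}\ominus K_t$,
Eq.~(\ref{eq:hints}) gives
\begin{align}\label{eq:u1}
u_t+\alpha_t\le\|\bF\|^2+O(\eps)\le b^2\psi(a_t,\rho_t)+o(1)\,.
\end{align}
We claim that, if moreover $t<t_*$,
\begin{align}\label{eq:u2}
u_{t+1}\ge\|\bF\|^2+\|\sigma_t\|^2(a_{t+1}-a_t)-O(\eps)\,.
\end{align}
This inequality accounts for the vector queries contained in the matrix queries.
To prove it, consider $\bF'=\bF+\sigma_t\cdot\bd_t$. This tensor lies in
$K_{t+1}$, is $\cF_{t+1}$-measurable, and has bounded norm. By
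Lemma~\ref{lem:post}(c) at time $t+1$,
\[
u_{t+1}\ge2\<\bF',\oP_{1,t+1}\>-\|\bF'\|^2=2\<\bF',\Phi_1(\bx)\>-\|\bF'\|^2+O(\eps)\,.
\]
The maps $\be\mapsto\sigma_t[\be]$, $\be\mapsto\<\bF,\sigma_t\cdot\be\>$ and
$\be\mapsto\<f_1(\bm_t),\be\>$ are $\cF_t$-measurable and have bounded Frobenius
norm. By Lemma~\ref{lem:post}(b), their values at $\bd_t$ are $O(\eps)$. So
Eq.~(\ref{eq:p11}) gives
\[
\|\bF'\|^2=\|\bF\|^2+\|\sigma_t\|^2\|\bd_t\|^2+O(\eps)\,.
\]
By Eq.~(\ref{eq:factor}), and Lemma~\ref{lem:post}(c) at times $t$ and $t+1$,
\[
\<\bF',\Phi_1(\bx)\>=\<\bF,\Phi_1(\bx)\>+\<\sigma_t,\Phi_2(\bx)\>\<\bd_t,f_1(\bx)\>
=\|\bF\|^2+\|\sigma_t\|^2\|\bd_t\|^2+O(\eps)\,.
\]
Since $\|\bd_t\|^2=a_{t+1}-a_t+O(\eps)$, this proves Eq.~(\ref{eq:u2}).

Recall that $\alpha_t=(1-\rho_{t+1})(a_{t+1}-a_t)$. For $t<t_*$,
Eqs.~(\ref{eq:rho}), (\ref{eq:u1}) and (\ref{eq:u2}) therefore give
\[
u_{t+1}-u_t\ge\big(1-O(T\eps)\big)(a_{t+1}-a_t)-O(\eps)\,.
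\]
Summing, $u_t\ge a_t-o(1)$ for all $t\le t_*$.

\emph{Conclusion.} Suppose that $t_*<T$. At $t=t_*$, Eq.~(\ref{eq:u1}) now gives
$a_t+\alpha_t\le b^2\psi(a_t,\rho_t)+o(1)$. Together with Eq.~(\ref{eq:rho}) and
Lemma~\ref{lem:barrier}, this yields $a_{t_*+1}\le\oa$ and $\rho_{t_*+1}\le\orho$
for large $n$, contrary to the definition of $t_*$. Hence $t_*=T$.

The output $\hbv$ is $\cF_T$-measurable. By Lemma~\ref{lem:post}(a) and (c),
\[
n^{-1/4}|\<\hbv,\bx\>|\le n^{-1/4}\|\bm_T\|+\eps\le\sqrt{\oa}+o(1)\,.
\]
So for $\cE=\{\sqrt n\<\hbv,\bvz\>^2>\oa+\eta\}$ we have
$\Q_\vartheta(\cE\cap\cM_\vartheta)\le CT\exp(-cn^{3/10})$, for every $\vartheta$.
Lemma~\ref{lem:union} and Eq.~(\ref{eq:count}) give $\prob(\cE)\to0$. \qed

\medskip
In the setting of Remark~\ref{rem:vector} we have $L_{2,t}=\{0\}$, so $\rho_t=0$
for every relevant $\vartheta$. The same proof applies with $\orho=0$. In place of
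Lemma~\ref{lem:barrier}, use $a_{t+1}=a_t+\alpha_t\le b^2\psi(\oa,0)+o(1)<\oa$.

\section{Covariance Iteration: Proof of Theorem \ref{th:upper}}

We return to the notation of Section~\ref{sec:algo}, with $\bx=\sqrt n\,\bvz$
fixed. The number of rounds is bounded, and all limits and $O(\cdot)$ bounds are
in probability. By Lemma~\ref{lem:fixed}(a), the skipped steps are the vector steps
for $k$ even and the first matrix step for $k$ odd. The corresponding tensors
$\bF_t$ and $\bB_0$ are exactly zero.

\subsection{Proof of Proposition \ref{prop:SE}}

We argue by induction on $t$. Assume that Eq.~(\ref{eq:SE1}) holds at times
$s\le t$, that Eq.~(\ref{eq:SE2}) holds at times $s<t$, and that
$\|\bS_s-\bR_s\|_{op}\to0$ for $s\le t$, where $\bR_0=\id$. This is trivial for
$t=0$. By Lemma~\ref{lem:rmt}(a), each $\bS_s$ is positive definite and bounded, so
Lemma~\ref{lem:mom} applies to $(\bm_s,\bS_s)$.

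\medskip\noindent\emph{Step 1: the maps are nearly orthogonal.}
Below, the indices $r,s$ are at most $t$, and $\approx$ means equality up to
$O(n^{-1/2})$. For $r\le s$, the construction gives
$\<\bm_r,\bm_s\>=\|\bm_r\|^2$ and $\tr(\bS_r\bS_s)=\tr(\bS_r^2)$ exactly. By
Lemma~\ref{lem:mom}(a),
\begin{align}\label{eq:c1}
\<\oP_{j,r},\oP_{j,s}\>\approx\|\oP_{j,r}\|^2\quad(r\le s)\,,\qquad\text{hence}\qquad
\<\bB_r,\bB_s\>\approx0\quad(r\ne s)\,.
\end{align}
Let $r\le s$, and let $\be\in E_s$ and $\bC\in\cC_s$ have bounded norm. Both
annihilate $\bd_{r-1}$, so Lemma~\ref{lem:mom}(c) gives
\begin{align}\label{eq:c2}
\bA[\be]\approx0\,,\quad\bA[\bC]\approx0\qquad
\text{for }\bA\in\{\oP_{1,r},\oP_{2,r},\bB_r,\bF_r\}\,.
\end{align}
Next take the expectation of the last identity in (\ref{eq:factor}) under
$\normal(\bm_s,\bS_s)$. By Lemma~\ref{lem:mom}(b), both factors on the right have
standard deviation $O(n^{-1/4})$. So, uniformly over bounded $\bB$ and $\bw$,
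\begin{align}\label{eq:c3}
\<\bB\cdot\bw,\oP_{1,s}\>\approx\<\bB,\oP_{2,s}\>\<\bw,f_1(\bm_s)\>\,.
\end{align}

Suppose that $r<s$ or that $\bw\in E_r$. Since $\bd_{s-1}\in E_{s-1}$,
Eq.~(\ref{eq:c2}) shows that $\bB_r[\bd_{s-1}]\approx0$ or
$\oP_{2,s-1}[\bw]\approx0$. By Eq.~(\ref{eq:p11}),
\[
\<\bB_r\cdot\bw,\oP_{2,s-1}\cdot\bd_{s-1}\>\approx\<\bB_r,\oP_{2,s-1}\>\<\bw,\bd_{s-1}\>\,.
\]
Combining this with Eq.~(\ref{eq:c3}) at times $s$ and $s-1$, we get
\begin{align}\label{eq:c4}
\<\bB_r\cdot\bw,\bF_s\>\approx\<\bB_r,\bB_s\>\<\bw,f_1(\bm_s)\>\approx0
\qquad(r<s\ \text{or}\ \bw\in E_r)\,.
\end{align}
Here the first factor is small if $r\ne s$, and the second is zero if $r=s$.

Let $r<s$. By Eq.~(\ref{eq:c4}), $\<\oP_{2,r}\cdot\bw,\bF_s\>\approx0$ for all
bounded $\bw$. By Eqs.~(\ref{eq:c1}) and (\ref{eq:c3}), and because
$\bd_{s-1}\perp\bm_r$, also $\<\oP_{1,r},\bF_s\>\approx0$. Therefore
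\begin{align}\label{eq:c5}
\<\bF_r,\bF_s\>\approx0\quad(r<s)\,,\qquad \|\bF_s\|^2\approx\<\oP_{1,s},\bF_s\>\,.
\end{align}
Write $\psi_s=\psi(a_s,\rho_s)$. The recursion (\ref{eq:SE}) implies
$a_s=b^2\psi_{s-1}+\rho_s(a_s-a_{s-1})$. So Lemma~\ref{lem:mom}(a) and
Eqs.~(\ref{eq:c1}), (\ref{eq:c3}) and (\ref{eq:c5}) give
\begin{align}\label{eq:c6}
\|\bB_s\|^2\to\gamma_s\,,\qquad
\|\bF_s\|^2\to b^2\psi_s-b^2\psi_{s-1}-\rho_s(a_s-a_{s-1})=\alpha_s\,.
\end{align}
Thus the normalizing factors in steps 2 and 5 of the algorithm are bounded away
from zero.

Now apply Lemma~\ref{lem:prod} to any two of the maps of rounds $0,\dots,t$. In each
error term, one factor contracts the earlier tensor with the argument of the later
map, and Eq.~(\ref{eq:c2}) bounds it. The main terms are given by
Eqs.~(\ref{eq:c1}), (\ref{eq:c4}) and (\ref{eq:c5}); note that $\bC\be\in E_r$ for
$\bC\in\cC_r$. We obtain, in operator norm,
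\begin{align}\label{eq:c7}
\cA^\sT\cA\approx\id\,,\qquad\cA^\sT\cA'\approx0\quad(\cA\ne\cA')\,.
\end{align}

\medskip\noindent\emph{Step 2: the signal.}
For $\bu\sim\normal(\bm_s,\bS_s)$, the variable $\<\bu,\bx\>/\sqrt n$ is Gaussian with
mean $\<\bm_s,\bx\>/\sqrt n$ and variance $\<\bvz,\bS_s\bvz\>$. By
Eq.~(\ref{eq:SE1}), $\<\oP_{1,s},\Phi_1(\bx)\>\to b^2\psi_s$ and
$\<\oP_{2,s},\Phi_2(\bx)\>\to\rho_{s+1}$. Using Eq.~(\ref{eq:factor}), we get
$\<\bB_s,\Phi_2(\bx)\>\to\gamma_s$ and $\<\bF_s,\Phi_1(\bx)\>\to\alpha_s$. For the two
maps of round $s$, it follows that $\cA^\sT\Phi_0(\bx)$ equals, respectively,
\begin{align}\label{eq:c8}
(\sqrt{\gamma_s}+o(1))\,P_{\cC_s}f_2(\bx)\qquad\text{and}\qquad
(\sqrt{\alpha_s}+o(1))\,P_{E_s}f_1(\bx)\,.
\end{align}
The projections have little effect. The nonzero $\bd_r$ are orthogonal, have norms
bounded below, and satisfy $\<\bd_r,\bvz\>=O(n^{-1/4})$. So
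$\|P_{E_s}\bvz-\bvz\|\to0$. Next, $\cC_s$ is the orthogonal complement in
$E_s\cdot E_s$ of the compressions of $\id$ and of the nonzero increments
$\bS_r-\bS_{r-1}$, $1\le r\le s$. These matrices have bounded operator norm, and
their Gram matrix divided by $n$ tends to a nonsingular diagonal matrix. So
$\|P_{\cC_s}(\bvz\bvz^\sT)-\bvz\bvz^\sT\|\to0$.

\medskip\noindent\emph{Step 3: the noise.}
Let $\cA$ be a map of round $t$. Let $P$ be the projection onto the sum of the
ranges of the maps read earlier, and let $\widetilde P=\sum_{\cA'}\cA'\cA'^\sT$. By
Eq.~(\ref{eq:c7}), both $\|P-\widetilde P\|_{op}$ and $\|\cA^\sT P\|_{op}$ are
$O(n^{-1/2})$. Also $\|P\Phi_0(\bx)\|=O(\sqrt n)$ by Eq.~(\ref{eq:c8}), and
$\|P\bW\|=O(n)$ by Gaussian conditioning, since $P$ has rank $O(n^2)$. We have
\[
\Read(\cA)=\cA^\sT\Phi_0(\bx)+\cA^\sT(\id-P)\bW
-\cA^\sT P\Phi_0(\bx)+\cA^\sT P(P-\widetilde P)P\bY\,.
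\]
The last two terms have norm $O(1)$. Given the past, the second term is a centered
Gaussian with covariance $\id+O(n^{-1/2})$ on the domain of $\cA$. It is therefore a
fresh standard Gaussian, plus a centered Gaussian whose covariance has operator norm
$O(1/n)$. In the vector step, the latter has norm $O(1)$. In the matrix step, it has
operator norm $O(1)$, by a union bound over a net of the sphere.

\medskip\noindent\emph{Step 4: the update.}
In the matrix step, $\bxi'$ completes the fresh noise to a standard Gaussian on
$\Sym_2$. By Steps 2 and 3,
\[
\bH_{t+1}-\bH_t=\gamma_t\bvz\bvz^\sT+\sqrt{\gamma_t}\,\bG_t+o(1)
\]
in operator norm, with $\bG_t$ a GOE matrix independent of the past. This proves
Eq.~(\ref{eq:SE2}) at time $t$.

Assume now that $\rho_{t+1}<1$. By Lemma~\ref{lem:rmt}(a) and (b), $\bR_{t+1}$ is
bounded, and both $\tr(\bR_{t+1}^2)/n$ and $\<\bvz,\bR_{t+1}\bvz\>$ tend to
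$1/(1-\rho_{t+1})$. The same lemma gives $\<\bR_{t+1}-\bS_t,\bS_s\>=o(n)$ for
$s\le t$. Expanding in the orthogonal basis formed by $\id$ and the nonzero
increments, we see that the projection of $\bR_{t+1}-\bS_t$ onto the span of
$\bS_0,\dots,\bS_t$ has operator norm $o(1)$. This projection equals
$\bR_{t+1}-\bS_{t+1}$. The claims about $\bS_{t+1}$ follow.

Finally, if the vector step is not skipped, it gives
\[
\bd_t=\sqrt{\alpha_t/n}\;P_{E_t}\bS_{t+1}P_{E_t}
\Big((\sqrt{\alpha_t}+o(1))\,n^{1/4}\bvz+\bg+O(1)\Big)\,,
\]
where $\bg\sim\normal(0,\id_n)$ is independent of $E_t$ and $\bS_{t+1}$. Hence
$\|\bd_t\|^2$ and $\<\bd_t,f_1(\bx)\>$ both tend to
$\alpha_t/(1-\rho_{t+1})=a_{t+1}-a_t$. Since $\bd_t\perp\bm_t$, this proves
Eq.~(\ref{eq:SE1}) at time $t+1$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

By Lemma~\ref{lem:fixed}(c), and after the replacement of $b$ by $b'$ if needed, the
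recursion stops at a time $t=t(k,b)$ with $\rho_{t+1}>1$. By Eq.~(\ref{eq:SE2}) and
Lemma~\ref{lem:rmt}(c), the top eigenvalue of $\bH_{t+1}$ exceeds the modulus of the
others by a constant, and its eigenvector $\bw$ satisfies $|\<\bw,\bvz\>|\ge c$. Then
\[
\bX[\bw^{\otimes(k-1)}]=\beta\<\bw,\bvz\>^{k-1}\bvz+\bZ[\bw^{\otimes(k-1)}]\,.
\]
The last term has norm at most $\|\bZ\|_{op}$, which is bounded by a constant with
high probability \cite[Lemma 2.1]{MR14}. This gives
$\Loss(\hbv,\bvz)\le C/\beta^2$.

Forming the queries, and applying any of the maps $\cA$ or $\cA^\sT$, costs $O(n^k)$
operations. Projections and matrix inversion cost $O(n^3)$. Because of the spectral
gap, $O(\log n)$ steps of the matrix power method from a random start compute $\bw$ up
to an error $o(1)$, which suffices. They cost $O(n^2\log n)$. The total is $O(n^k)$.
\qed

\section{Fixed points: Proof of Lemma \ref{lem:fixed}}

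We first evaluate $b_k$ for $k=2q$. We have
$\psi'(a,\rho)\ge\psi'(0,\rho)=(k-1)!!\,(1-\rho)^{-(q-1)}$, and
$\psi(a,\rho)/a\to\psi'(0,\rho)$ as $a\downarrow0$. So
$b_k^2=\max_\rho\rho/\psi'(0,\rho)$, which is Eq.~(\ref{eq:even}).

(a) For $k$ even, $\psi(0,\rho)=0$, so $a_t=\alpha_t=0$. The function
$\psi'(0,\cdot)$ is positive and strictly increasing, so $\gamma_t>0$ by induction.
For $k$ odd, $\rho_1=0$ and $\alpha_0>0$. Suppose that $a_{t+1}>a_t$ and
$\rho_{t+1}\ge\rho_t$. Then $\rho_{t+2}>\rho_{t+1}$, and strict convexity gives
\[
b^2\psi(a_{t+1},\rho_{t+1})>b^2\psi(a_t,\rho_t)+\rho_{t+1}(a_{t+1}-a_t)=a_{t+1}\,.
\]
That is, $\alpha_{t+1}>0$.

(b) By Lemma~\ref{lem:barrier}, the sequence $(a_t,\rho_t)$ stays below any barrier. It
therefore increases to a solution $(a_\infty,\rho_\infty)$ of
\begin{align}\label{eq:fp}
a=b^2\psi(a,\rho)\,,\qquad\rho=b^2\psi'(a,\rho)\,.
\end{align}
For $k$ even, $\psi/a$ and $\psi'$ are nondecreasing in $a$. So a barrier remains a
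barrier when $\oa$ is decreased. For $k$ odd, $a_\infty$ and $\rho_\infty$ are positive.
The functions $\psi/a$ and $\psi'/\rho$ are series of monomials $a^i\rho^j$ with
nonnegative coefficients, so they are convex in $(\log a,\log\rho)$. In these
coordinates, every point of the open segment from $(a_\infty,\rho_\infty)$ to a barrier
is itself a barrier.

(c) Suppose that the recursion never stops. Then $\psi'(a_t,\rho_t)$ is bounded, and
hence so is $a_t$. Since $b^2\psi(a_t,\rho_t)\le a_{t+1}$, so is $\psi(a_t,\rho_t)$. One
of $\psi(0,\rho)$ and $\psi'(0,\rho)$ diverges as $\rho\uparrow1$, so
$\sup_t\rho_t<1$. The limit then solves Eq.~(\ref{eq:fp}). This implies $b\le b_k$, by
Eq.~(\ref{eq:bk}) for $k$ odd and by the evaluation above for $k$ even. Finally, each
$\rho_{t+1}$ is a rational function of $b$ that vanishes at $b=0$. It equals one for
only finitely many $b$. \qed

\medskip
For odd $k$, the same argument shows that $b_k$ is the supremum of the $b$ for which
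Eq.~(\ref{eq:fp}) has a solution with $a>0$ and $0<\rho<1$. Substituting
$a=y/\sqrt{1-\rho}$ and writing $\phi(y)=\E(y+g)^{k-1}$, we find
\[
b_k^2=\sup_{y>0}\ \frac{y}{\phi(y)}\Big(1-\frac{y\,\phi'(y)}{\phi(y)}\Big)_+^{(k-2)/2}.
\]
For $k=3$ this gives $b_3^4=\max_{0<u<1}u(1-u)/(1+u)^3=1/(6\sqrt3)$, attained at
$u=2-\sqrt3$. That is, $b_3=108^{-1/8}$. The entry for $k=5$ in the Introduction is a
numerical evaluation of the same formula.

\end{document}
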